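\documentclass{article}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{xmpl}[theorem]{Example}
\newtheorem{rmrk}[theorem]{Remark}
\newtheorem{crllr}[theorem]{Corollary}
\newtheorem{lmm}[theorem]{Lemma}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp precision conditions for ideal minimal residual methods\\ with black-box quasi-optimal projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of the solution of a weakly coercive problem in an arbitrary subset of a Hilbert space, such as a set of low-rank tensors. Ideal residuals are available on this subset with relative precision $\delta$, and best approximations are available up to a factor $\eta$. Billaud-Friess, Nouy and Zahm proved that a gradient-type algorithm is asymptotically quasi-optimal, with constant $\eta/(1-\delta-\delta\eta)$, when $\delta(1+\eta)<1$. We add a safeguard to their algorithm, at the price of an auxiliary vector that is not confined to the subset. The condition becomes $\delta^2(1+\eta^2)<1$, the asymptotic constant becomes $\eta/(\sqrt{1-\delta^2}-\delta\eta)$, and the convergence factor decreases. None of the three can be improved, uniformly over subsets and dimensions, by a deterministic algorithm that uses residuals and projections as black boxes. If residuals are also available at averages of $m$ elements of the subset, we show that the sharp condition in the same sense is $\delta^2\max\{\eta^2,1+\eta^2/m\}<1$, and we determine the sharp constant. With exact projections and $m$ large enough, every $\delta<1$ is therefore admissible.
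\end{abstract}

\section*{Introduction}

Parametric and stochastic partial differential equations lead to linear problems
\begin{equation}
Au=b,\qquad u\in X=X_1\otimes\hdots\otimes X_d, \label{eq:problem}
\end{equation}
whose solution is too large to be stored. One then seeks an element of a low-rank subset $\Sc_X\subset X$ whose error, in a norm chosen by the user, is comparable to
\begin{equation}
\sigma=\dist(u,\Sc_X)=\inf_{v\in\Sc_X}\Vert u-v\Vert_X. \label{eq:sigma}
\end{equation}
In an ideal minimal residual formulation, the norm of the residual $Av-b$ is defined so that it equals $\Vert u-v\Vert_X$. Two operations can then only be carried out approximately. The Riesz representative of the residual of $v\in\Sc_X$ is computed with a relative error $\delta$, and the projection of a known tensor onto $\Sc_X$ is computed up to a factor $\eta\ge1$.

Billaud-Friess, Nouy and Zahm \cite{BNZ} combined these operations in a gradient-type algorithm, which extends to nonlinear subsets the methods of \cite{CDW,DHSW}. Their main convergence result \cite[Proposition 4.3]{BNZ} states that if $\delta(1+\eta)<1$, the iterates satisfy
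\begin{equation}
\Vert u-u^k\Vert_X\le(\delta(1+\eta))^k\,\Vert u-u^0\Vert_X+\frac{\eta}{1-\delta-\delta\eta}\,\sigma. \label{eq:BNZ}
\end{equation}
Even with exact projections, this requires $\delta<1/2$. The admissible range of $\delta$ matters because the rank of the approximate residuals grows quickly when $\delta$ decreases \cite[section 7]{BNZ}.
\\

Projected gradient methods on general nonconvex sets have also been studied for linear inverse problems, see \cite{Blumensath} and, for quasi-optimal projections, \cite{GD}. The analysis closest to \eqref{eq:BNZ} is that of Traonmilin, Aujol and Guennec \cite{TAG}, continued in \cite{JTA}. It requires the product of $\delta$ and a restricted Lipschitz constant of the projection to be less than one. For the metric projection onto a general set this constant is $2$, so the condition is again $\delta<1/2$. Weaker conditions are known when more structure is available: relaxed ranks for matrices \cite{JTK,LB}, an additional ``head'' approximation routine \cite{HIS}, or recompression and soft thresholding of hierarchical tensors with varying ranks \cite{BD,BS}. These results do not cover a prescribed subset with an arbitrary Hilbert norm. In that setting we know of no improvement of \eqref{eq:BNZ}.
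\\

In this paper, we determine what can be achieved with the two operations above. We first modify the algorithm of \cite{BNZ} so that it maintains a ball containing $u$. A step still uses one projection and one residual, evaluated at a point of $\Sc_X$, but the center of the ball is not in $\Sc_X$. Under the condition
\begin{equation}
\delta^2(1+\eta^2)<1, \label{eq:cond1}
\end{equation}
we prove that
$$
\limsup_{k\to\infty}\Vert u-u^k\Vert_X\le C_1\sigma
\qquad\text{and}\qquad
\Vert u-u^k\Vert_X\le 2q^k\Vert u-u^0\Vert_X+3C_1\sigma,
$$
where
\begin{equation}
C_1=\frac{\eta}{\sqrt{1-\delta^2}-\delta\eta},\qquad
q=\delta\sqrt{1-\delta^2\eta^2}+\delta\eta\sqrt{1-\delta^2}<1. \label{eq:Cq}
\end{equation}
Next, we allow the iterates to be averages of $m$ elements of $\Sc_X$, assuming that the precision $\delta$ is available at such points. Quasi-optimality is then obtained as soon as
\begin{equation}
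\delta^2\max\Big\{\eta^2,\,1+\frac{\eta^2}{m}\Big\}<1. \label{eq:condm}
\end{equation}
For $\eta=1$ this reads $\delta^2<m/(m+1)$. Finally, we prove that the conditions \eqref{eq:cond1} and \eqref{eq:condm}, the associated constants and the factor $q$ are optimal for deterministic black-box algorithms, in the worst case over the subset and the dimension. For $m=\eta=1$, the condition and the constant are already optimal for matrices of bounded rank, if the estimates are to be uniform in the rank.
\\

The paper is organized as follows. Section \ref{sec:framework} states the assumptions. Section \ref{sec:safeguard} introduces and analyzes the safeguarded algorithm. Section \ref{sec:averages} treats averages of $m$ elements and deduces, for exact projections onto a cone with dense span, the convergence to $u$ with a fixed precision $\delta<1$. Section \ref{sec:optimality} contains the lower bounds.

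\section{Functional framework}\label{sec:framework}

\subsection{Notations and ideal norms}

Let $X$ and $Y$ be real Hilbert spaces with Riesz maps $R_X:X\to X'$ and $R_Y:Y\to Y'$. We write $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $X$. Let $A:X\to Y'$ be an isomorphism with adjoint $A^*:Y\to X'$, let $b\in Y'$ and let $u=A^{-1}b$. As in \cite{BNZ,CDW,DHSW}, the space $Y$ carries the ideal norm $\Vert y\Vert_Y=\Vert A^*y\Vert_{X'}$. Then $R_X^{-1}A^*$ is an isometry from $Y$ onto $X$, and its inverse is its Hilbert adjoint $R_Y^{-1}A$. The residual
$$
r(v)=R_Y^{-1}(Av-b)\in Y
$$
therefore satisfies $R_X^{-1}A^*r(v)=v-u$.

The subset $\Sc_X\subset X$ is nonempty and otherwise arbitrary, and $\sigma$ is defined by \eqref{eq:sigma}. No tensor structure is needed. We call $\Sc_X$ a cone if $\lambda\Sc_X\subset\Sc_X$ for all $\lambda\in\xR$, which is the case for the usual low-rank subsets.

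\subsection{Quasi-optimal projections and approximate residuals}

We fix $\eta\ge1$ and $0<\delta<1$, and we set
$$
\tau=\frac{\delta}{\sqrt{1-\delta^2}}.
$$
We make the two assumptions of \cite[section 4]{BNZ}. First, for every $x\in X$ we can compute some element of
$$
\Pi^\eta_{\Sc_X}(x)=\{v\in\Sc_X:\Vert x-v\Vert\le\eta\dist(x,\Sc_X)\}.
$$
Second, we have a mapping $\Lambda^\delta:Y\to Y$, possibly nonlinear, such that
\begin{equation}
\Vert\Lambda^\delta(r(v))-r(v)\Vert_Y\le\delta\Vert r(v)\Vert_Y \label{eq:Lambda}
\end{equation}
for all $v\in\Sc_X$.

Given $\widetilde y=\Lambda^\delta(r(v))$, we define the computable quantities
\begin{equation}
y=\frac{\langle Av-b,\widetilde y\rangle_{Y',Y}}{\Vert\widetilde y\Vert_Y^2}\,\widetilde y,
\qquad z(v)=v-R_X^{-1}A^*y, \label{eq:z}
\end{equation}
with $y=0$ if $\widetilde y=0$. When $\widetilde y$ is a Galerkin approximation of $r(v)$, as in \cite[section 5.2]{BNZ}, we have $y=\widetilde y$, and the algorithm of \cite{BNZ} is
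\begin{equation}
u^{k+1}\in\Pi^\eta_{\Sc_X}(z(u^k)). \label{eq:oldalgo}
\end{equation}

\begin{lmm}\label{lem:z}
If $v$ satisfies \eqref{eq:Lambda}, then $z=z(v)$ satisfies
\begin{equation}
\langle u-z,v-z\rangle=0\qquad\text{and}\qquad\Vert u-z\Vert\le\tau\Vert v-z\Vert, \label{eq:disc}
\end{equation}
and consequently
\begin{equation}
\Vert v-z\Vert\le\Vert u-v\Vert\le\frac{\Vert v-z\Vert}{\sqrt{1-\delta^2}}. \label{eq:indicator}
\end{equation}
Conversely, every $z$ satisfying \eqref{eq:disc} equals $z(v)$ for some value of $\Lambda^\delta(r(v))$ allowed by \eqref{eq:Lambda}.
\end{lmm}

\begin{proof}
The vector $y$ is the orthogonal projection of $r(v)$ onto $\xR\widetilde y$. Hence $r(v)-y\perp y$ and $\Vert r(v)-y\Vert_Y\le\delta\Vert r(v)\Vert_Y$. The isometry $R_X^{-1}A^*$ maps $y$ to $v-z$ and $r(v)-y$ to $z-u$. This gives the orthogonality and $\Vert u-z\Vert\le\delta\Vert u-v\Vert$. Since $\Vert u-v\Vert^2=\Vert u-z\Vert^2+\Vert v-z\Vert^2$, this inequality is equivalent to the one in \eqref{eq:disc}, and \eqref{eq:indicator} follows. For the converse, take $\Lambda^\delta(r(v))=R_Y^{-1}A(v-z)$.
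\end{proof}

The right-hand side of \eqref{eq:indicator} is the error estimator of \cite[section 4.4]{BNZ}. For any sequence of iterates $\{u^k\}_{k\ge0}$, we write
$$
z^k=z(u^k),\qquad e_k=\Vert u^k-z^k\Vert,
$$
and we denote by $\widehat u^k$ an iterate $u^j$, $0\le j\le k$, for which $e_j$ is smallest.

\section{A safeguarded gradient-type algorithm}\label{sec:safeguard}

\subsection{Definition of the algorithm}

By \eqref{eq:disc}, a residual gives two pieces of information. The solution lies in the ball of center $z^k$ and radius $\tau e_k$, and it lies in the hyperplane
$$
H_k=\{x\in X:\langle x-z^k,u^k-z^k\rangle=0\}
$$
(with $H_k=X$ if $e_k=0$). Iteration \eqref{eq:oldalgo} uses only the ball. Algorithm \ref{alg:safeguard} compares this ball with the section of the previous ball by $H_k$, and keeps the center and radius of the smaller one. Each step is thus either the step \eqref{eq:oldalgo} or a Kaczmarz step \cite{Kaczmarz}. The idea of steering a first-order method with a shrinking ball is familiar from convex optimization \cite{BLS}.

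\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Choose $u^0\in\Sc_X$, compute $z^0$, and set $x^1=z^0$, $\rho_1=\tau e_0$;
\FOR{$k=1,2,\hdots$}
\STATE Compute $u^k\in\Pi^\eta_{\Sc_X}(x^k)$ and $z^k=z(u^k)$;
\STATE Compute the orthogonal projection $\widetilde x^k$ of $x^k$ onto $H_k$, and $a_k=\Vert x^k-\widetilde x^k\Vert$;
\IF{$\tau^2e_k^2\le\rho_k^2-a_k^2$}
\STATE Set $x^{k+1}=z^k$ and $\rho_{k+1}=\tau e_k$;
\ELSE
\STATE Set $x^{k+1}=\widetilde x^k$ and $\rho_{k+1}=(\rho_k^2-a_k^2)^{1/2}$;
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{Safeguarded gradient-type algorithm}
\label{alg:safeguard}
\end{algorithm}

\subsection{Convergence analysis}

\begin{lmm}\label{lem:ball}
Algorithm \ref{alg:safeguard} is well defined. For all $k\ge1$, we have $\Vert u-x^k\Vert\le\rho_k$, $\Vert u^k-x^k\Vert\le\eta(\rho_k+\sigma)$ and
\begin{equation}
a_k^2+\rho_{k+1}^2\le\rho_k^2,\qquad
\frac{\rho_{k+1}}{\tau}\le e_k\le a_k+\eta(\rho_k+\sigma). \label{eq:scalar}
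\end{equation}
\end{lmm}

\begin{proof}
We have $\Vert u-x^1\Vert\le\rho_1$ by \eqref{eq:disc}. Suppose that $\Vert u-x^k\Vert\le\rho_k$. Since $u\in H_k$,
$$
\Vert u-\widetilde x^k\Vert^2=\Vert u-x^k\Vert^2-a_k^2\le\rho_k^2-a_k^2.
$$
Also $\Vert u-z^k\Vert\le\tau e_k$. Hence $\rho_{k+1}=\min\{\tau e_k,(\rho_k^2-a_k^2)^{1/2}\}$ is well defined and bounds $\Vert u-x^{k+1}\Vert$. This completes the induction and gives the first two inequalities in \eqref{eq:scalar}. Next, $\Vert u^k-x^k\Vert\le\eta\dist(x^k,\Sc_X)\le\eta(\rho_k+\sigma)$. The last inequality follows from $e_k=\dist(u^k,H_k)\le\Vert u^k-x^k\Vert+a_k$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:Lambda} on $\Sc_X$ and $\delta^2(1+\eta^2)<1$, and let $C_1$ and $q$ be given by \eqref{eq:Cq}. Then $q<1$, and the sequence $\{u^k\}\subset\Sc_X$ defined by Algorithm \ref{alg:safeguard} satisfies
\begin{equation}
\limsup_{k\to\infty}\Vert u-u^k\Vert\le C_1\sigma. \label{eq:limsup}
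\end{equation}
Moreover, for all $k\ge1$,
\begin{align}
\Vert u-u^k\Vert&\le2q^k\Vert u-u^0\Vert+3C_1\sigma, \label{eq:linear}\\
\Vert u-\widehat u^{2k}\Vert&\le\frac{2C_1}{\sqrt k}\,q^{k+1}\Vert u-u^0\Vert+\Big(1+\frac{4\delta C_1}{\sqrt k}\Big)C_1\sigma. \label{eq:best}
\end{align}
\end{theorem}

\begin{proof}
Condition \eqref{eq:cond1} means that $\tau\eta<1$, and we have $C_1=\eta/(\sqrt{1-\delta^2}\,(1-\tau\eta))$. In the last inequality of \eqref{eq:scalar}, we use $\rho_k\le\tau e_k+(\rho_k-\rho_{k+1})$ and obtain
$$
(1-\tau\eta)e_k\le a_k+\eta(\sigma+\rho_k-\rho_{k+1}).
$$
With \eqref{eq:indicator} and $\eta\ge1$, this gives
\begin{equation}
\Vert u-u^k\Vert\le\frac{e_k}{\sqrt{1-\delta^2}}\le C_1(\sigma+a_k+\rho_k-\rho_{k+1}). \label{eq:key}
\end{equation}
The sequence $\rho_k$ is nonincreasing, so it converges. Then $\rho_k-\rho_{k+1}\to0$ and $a_k^2\le\rho_k^2-\rho_{k+1}^2\to0$, which proves \eqref{eq:limsup}.

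We now estimate $\rho_k$. Write $\delta=\sin\phi$ and $\delta\eta=\sin\chi$ with $\phi,\chi\in(0,\pi/2)$. By \eqref{eq:cond1}, $\phi+\chi<\pi/2$, so that $q=\sin(\phi+\chi)<1$. Let $\bar q=\cos(\phi+\chi)=\sqrt{1-q^2}$. The identity $q\cos\phi-\bar q\sin\phi=\sin\chi$ reads
\begin{equation}
q/\tau=\eta+\bar q. \label{eq:qid}
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:scalar}, $\bar qa_k+q\rho_{k+1}\le\rho_k$. Multiplying the second chain of inequalities in \eqref{eq:scalar} by $\bar q$, we deduce
$$
\Big(\frac{\bar q}{\tau}+q\Big)\rho_{k+1}\le(1+\bar q\eta)\rho_k+\bar q\eta\sigma.
$$
From \eqref{eq:qid}, $\bar q/\tau+q=(1+\bar q\eta)/q$. Therefore
$$
\rho_{k+1}\le q\rho_k+\frac{q\bar q\eta}{1+\bar q\eta}\,\sigma.
$$
Using $\bar q^2=(1-q)(1+q)$ and then \eqref{eq:qid}, we have
$$
\frac{q\bar q\eta}{(1+\bar q\eta)(1-q)}
=\frac{(1+q)q\eta}{\bar q+\eta(1-q^2)}
\le\frac{2q\eta}{\bar q+\eta(1-q)}
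=\frac{2\tau\eta}{1-\tau\eta}=2\delta C_1.
$$
Also $\rho_1\le\tau\Vert u-u^0\Vert$ by \eqref{eq:indicator}, and $\tau\le q/\eta$ by \eqref{eq:qid}. Summing the geometric series yields
\begin{equation}
\rho_k\le\frac{q^k}{\eta}\Vert u-u^0\Vert+2\delta C_1\sigma. \label{eq:rho}
\end{equation}
Lemma \ref{lem:ball} gives $\Vert u-u^k\Vert\le(1+\eta)\rho_k+\eta\sigma$. Then \eqref{eq:linear} follows from $1+\eta\le2\eta$ and
$$
\eta+2\delta(1+\eta)C_1=C_1\big(\sqrt{1-\delta^2}+\delta\eta+2\delta\big)\le2C_1\big(\sqrt{1-\delta^2}+\delta\big)\le3C_1.
$$

Finally, we average \eqref{eq:key} over the indices $j=k+1,\hdots,2k$. For these indices, $\sum_ja_j^2\le\rho_{k+1}^2$, so that $\sum_ja_j\le\sqrt k\,\rho_{k+1}$, and $\sum_j(\rho_j-\rho_{j+1})\le\rho_{k+1}$. Hence
$$
\Vert u-\widehat u^{2k}\Vert\le\frac{\min_{j\le2k}e_j}{\sqrt{1-\delta^2}}\le C_1\Big(\sigma+\frac{2\rho_{k+1}}{\sqrt k}\Big),
$$
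and \eqref{eq:rho} gives \eqref{eq:best}.
\end{proof}

\paragraph{\it Comments}
Condition \eqref{eq:cond1} is strictly weaker than $\delta(1+\eta)<1$. When the latter holds, $q$ and $C_1$ are strictly smaller than the factor and the constant in \eqref{eq:BNZ}. For $\eta=1$, the admissible range grows from $\delta<1/2$ to $\delta<1/\sqrt2$, and at $\delta=0.4$ the asymptotic constant drops from $5$ to less than $1.94$. For the higher order SVD, where $\eta=\sqrt d$ \cite{DDV}, the condition is $\delta<1/\sqrt{d+1}$.

The next example shows that Theorem \ref{thm:main} is false for the unmodified iteration.

\begin{xmpl}
Let $\delta=1/(1+\eta)$, so that \eqref{eq:cond1} holds. In $X=\xR^2$, let $\Sc_X=\{u,v_0,v_1\}$ with $\Vert v_i-u\Vert=1$ and $\langle v_0-u,v_1-u\rangle=\delta$. The point $z(v_i)=u+\delta(v_{1-i}-u)$ satisfies \eqref{eq:disc}. Its distances to $u$, $v_i$ and $v_{1-i}$ are $\delta$, $\sqrt{1-\delta^2}\ge\delta$ and $1-\delta=\eta\delta$. Thus $v_{1-i}\in\Pi^\eta_{\Sc_X}(z(v_i))$, and \eqref{eq:oldalgo} can alternate between $v_0$ and $v_1$ although $\sigma=0$.
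\end{xmpl}

\begin{rmrk}
Algorithm \ref{alg:safeguard} needs a valid value of $\delta$, but it uses neither $\eta$ nor $\sigma$. If $j<k$ is the last index for which $x^{j+1}$ was set to $z^j$, then $x^k$ is a linear combination of $u^j$ and of the corrections $u^i-z^i$, $j\le i<k$. The ranks of these terms may add up, which makes the projection of $x^k$ more expensive. The operator $A$ is never applied to $x^k$.
\end{rmrk}

\begin{rmrk}
The proof uses $z(v)$ only through \eqref{eq:disc}. Suppose that the norm of $Y$ is not ideal, that $A$ has condition number $\kappa$, and that $g=R_X^{-1}A^*r(v)$ is computed exactly. For $v\ne u$, the point $z=v-\Vert Av-b\Vert_{Y'}^2\,g/\Vert g\Vert^2$ is the orthogonal projection of $u$ onto the line $v+\xR g$. Comparison with the optimal Richardson step shows that \eqref{eq:disc} holds with $\delta=(\kappa^2-1)/(\kappa^2+1)$. For $\eta=1$, the conclusions of Theorem \ref{thm:main} thus hold when $1<\kappa<1+\sqrt2$, whereas \cite[Proposition 3.3]{BNZ} requires $\kappa<\sqrt3$.
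\end{rmrk}

\section{Approximation by averages of $m$ elements}\label{sec:averages}

We now fix $m\ge1$ and assume that \eqref{eq:Lambda} holds on
$$
\Sc_X^m=\Big\{\frac1m\sum_{i=1}^mw_i:\ w_i\in\Sc_X\Big\}.
$$
If $\Sc_X$ is the set $\Rc_r(X)$ of tensors of canonical rank at most $r$, then $\Sc_X^m=\Rc_{mr}(X)$. Projections are still required only onto $\Sc_X$.

\subsection{Notations}

For $\theta\in(0,1)$, we define
$$
\gamma_1=\frac{\theta}{\eta^2-1+\theta},\quad
\gamma_2=\frac{m\theta}{\eta^2},\quad
\gamma=\min\{\gamma_1,\gamma_2\}\le1,\quad
\nu=\frac{\theta}{1-\theta},\quad
\Gamma(\theta)=\gamma-\tau^2\nu.
$$
The function $\Gamma(\theta)/\theta$ is decreasing, and
\begin{equation}
\lim_{\theta\to0}\frac{\Gamma(\theta)}{\theta}=\frac{1}{\max\{\eta^2-1,\eta^2/m\}}-\tau^2. \label{eq:slope}
\end{equation}
So $\Gamma$ takes a positive value if and only if \eqref{eq:condm} holds. In that case it attains its maximum $\Gamma_*>0$ in $(0,1)$, because it tends to $0$ at $0$ and to $-\infty$ at $1$. We set
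\begin{equation}
C_m=\big((1-\delta^2)\Gamma_*\big)^{-1/2}, \label{eq:Cm}
\end{equation}
and $C_m=\infty$ if \eqref{eq:condm} fails. For $m=1$, we have $\gamma=\gamma_2$ and the maximum $(1-\tau\eta)^2/\eta^2$ is attained at $\theta=1-\tau\eta$, so that \eqref{eq:Cm} agrees with \eqref{eq:Cq}.

For a finitely supported probability measure $\pi$ on $\Sc_X$, we denote by $\bar\pi$ its mean and by $V(\pi)=\int\Vert w-\bar\pi\Vert^2d\pi(w)$ its variance. We define $\sigma_\theta\ge0$ by
$$
\sigma_\theta^2=\inf_\pi\big(\Vert u-\bar\pi\Vert^2+\theta V(\pi)\big).
$$
Considering Dirac measures, and using $\Vert u-\bar\pi\Vert^2+V(\pi)=\int\Vert u-w\Vert^2d\pi(w)\ge\sigma^2$, we see that
\begin{equation}
\sqrt\theta\,\sigma\le\sigma_\theta\le\sigma. \label{eq:sigmatheta}
\end{equation}

\subsection{An averaged projection}

The following construction combines a Frank--Wolfe iteration \cite{FW} with Maurey's sampling argument \cite{Pisier}. It uses no residual.

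\begin{lmm}\label{lem:average}
Let $\theta,\epsilon\in(0,1)$. For every $x\in X$, one can compute $v\in\Sc_X^m$ and $p\in X$ such that $\Vert p\Vert\le\eta\dist(x,\Sc_X)$ and
\begin{equation}
(1-\epsilon)\gamma\Vert v-x\Vert^2\le\sigma_\theta^2+\nu\Vert u-x\Vert^2+2\langle u-x,p\rangle. \label{eq:average}
\end{equation}
The number of quasi-optimal projections used is bounded in terms of $\eta$, $\theta$ and $\epsilon$ only, and $v$ is the average of $m$ points returned by these projections, repetitions being allowed.
\end{lmm}

\begin{proof}
After translating $\Sc_X$ and $u$, we may assume that $x=0$. Let $D=\dist(0,\Sc_X)$ and
$$
t=\frac{1-\theta}{\eta^2-1+\theta},\qquad s=\frac{\epsilon}{8(1+t)^2},
$$
and consider the functional
$$
J(\pi)=\int\Vert w\Vert^2d\pi(w)+t\Vert\bar\pi\Vert^2=V(\pi)+(1+t)\Vert\bar\pi\Vert^2.
$$
We start with the Dirac measure at an element of $\Pi^\eta_{\Sc_X}(0)$, for which $J\le(1+t)\eta^2D^2$. Given $\pi$, we compute
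$$
w\in\Pi^\eta_{\Sc_X}(-t\bar\pi),\qquad G=\Vert w+t\bar\pi\Vert^2-t(1+t)\Vert\bar\pi\Vert^2.
$$
We stop if $G\ge(1-\epsilon)J(\pi)$. Otherwise we replace $\pi$ by the measure $\pi_+$ obtained by adding the mass $s$ at $w$ to $(1-s)\pi$.

If $D=0$, the procedure stops at once. If it does not stop at $\pi$, then $\Vert w+t\bar\pi\Vert^2$ and $\Vert(1+t)\bar\pi\Vert^2$ are both at most $(1+t)J(\pi)$, so that $\Vert w-\bar\pi\Vert^2\le4(1+t)J(\pi)$. Expanding $J(\pi_+)$ gives
$$
J(\pi_+)=J(\pi)+s(G-J(\pi))+s^2t\Vert w-\bar\pi\Vert^2\le(1-s\epsilon/2)J(\pi).
$$
Since $J\ge D^2$, there are at most $\frac{2}{s\epsilon}\log((1+t)\eta^2)$ updates.

Let $\pi$ be the final measure, $\xi=t\bar\pi$ and $p=\nu\xi=\gamma_1\bar\pi$. As $J$ has not increased, $\Vert p\Vert\le\Vert\bar\pi\Vert\le\eta D$. The stopping test and the quasi-optimality of $w$ imply
$$
(1-\epsilon)J(\pi)\le\eta^2\Vert w'+\xi\Vert^2-t(1+t)\Vert\bar\pi\Vert^2\qquad\forall w'\in\Sc_X.
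$$
We integrate with respect to any finitely supported probability measure $\pi'$ on $\Sc_X$ and multiply by $\theta/\eta^2$. Since $\theta(1+t)/\eta^2=\gamma_1=\nu t$, we obtain
\begin{align*}
(1-\epsilon)\Big(\gamma_1\Vert\bar\pi\Vert^2+\gamma_2\frac{V(\pi)}{m}\Big)
&\le\theta\Vert\bar\pi'+\xi\Vert^2+\theta V(\pi')-\nu\Vert\xi\Vert^2\\
&\le\Vert\bar\pi'-u\Vert^2+\theta V(\pi')+\nu\Vert u+\xi\Vert^2-\nu\Vert\xi\Vert^2,
\end{align*}
where we used $\Vert f+g\Vert^2\le\Vert f\Vert^2/\theta+\Vert g\Vert^2/(1-\theta)$. The infimum over $\pi'$ of the last line is the right-hand side of \eqref{eq:average}.

It remains to find $v\in\Sc_X^m$ with $\Vert v\Vert^2\le\Vert\bar\pi\Vert^2+V(\pi)/m$. Let $v_0=\bar\pi$. For $1\le i\le m$, let $v_i=v_{i-1}+(w_i-\bar\pi)/m$, where $w_i$ is chosen in the support of $\pi$ so as to minimize $\Vert v_i\Vert$. Bounding the minimum by the mean gives $\Vert v_i\Vert^2\le\Vert v_{i-1}\Vert^2+V(\pi)/m^2$. Hence $v=v_m=\frac1m\sum_iw_i$ is suitable.
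\end{proof}

\subsection{Algorithm and convergence analysis}

Given $x^0\in X$ and parameters $\theta$, $\epsilon$ and $\omega$, we define for $k\ge0$
\begin{equation}\label{eq:algom}
\left\{\begin{aligned}
&(u^k,p^k)\text{ is the pair }(v,p)\text{ of Lemma \ref{lem:average} for }x=x^k,\\
&g^k=p^k-(1-\epsilon)\gamma\,(u^k-z^k)+(\nu+\epsilon)(z^k-x^k),\\
&x^{k+1}=x^k+\omega g^k.
\end{aligned}\right.
\end{equation}
Each step evaluates one residual, at the point $u^k\in\Sc_X^m$.

\begin{theorem}\label{thm:m}
Assume \eqref{eq:Lambda} on $\Sc_X^m$ and \eqref{eq:condm}. Let $C>C_m$, and let $\theta\in(0,1)$ be any number such that $(1-\delta^2)C^2\,\Gamma(\theta)>1$. There exist $\epsilon,q_*\in(0,1)$ and $\omega,K>0$, depending only on $\delta,\eta,m,\theta$ and $C$, such that the iterates of \eqref{eq:algom} satisfy, for all $k\ge0$,
\begin{equation}
\Vert u-\widehat u^k\Vert\le\max\big\{C\sigma_\theta,\ Kq_*^k\Vert u-x^0\Vert\big\}\le\max\big\{C\sigma,\ Kq_*^k\Vert u-x^0\Vert\big\}. \label{eq:thmm}
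\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma_0=((1-\delta^2)C^2)^{-1}$, so that $\Gamma_0<\Gamma(\theta)\le1$. Choose $\epsilon\in(0,1)$ with
$$
(1-\epsilon)\gamma-(\nu+\epsilon)\tau^2\ge\Gamma_0+\epsilon,
$$
and set
$$
M=\eta(1+\theta^{-1/2})+1+(\nu+1)(1+\tau),\qquad\omega=\frac{\epsilon}{2M^2},\qquad\mu=\frac{\epsilon^2}{4M^2}.
$$
Let $h^j=u-x^j$. By \eqref{eq:disc}, $e_j^2=\Vert u^j-u\Vert^2-\Vert z^j-u\Vert^2$ and $\Vert z^j-u\Vert^2\le\tau^2e_j^2$. We expand the squares around $x^j$ and discard the term $\Vert z^j-x^j\Vert^2$ in both relations, which gives
$$
e_j^2\le\Vert u^j-x^j\Vert^2-2\langle h^j,u^j-z^j\rangle,\qquad
\Vert h^j\Vert^2\le\tau^2e_j^2+2\langle h^j,z^j-x^j\rangle.
$$
We multiply these inequalities by $(1-\epsilon)\gamma$ and $\nu+\epsilon$ respectively, and add them to \eqref{eq:average}. By the choice of $\epsilon$,
\begin{equation}
2\langle h^j,g^j\rangle\ge\epsilon(\Vert h^j\Vert^2+e_j^2)+\Gamma_0e_j^2-\sigma_\theta^2. \label{eq:descent}
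\end{equation}

If $\Gamma_0e_j^2\le\sigma_\theta^2$ for some $j\le k$, then $\Vert u-\widehat u^k\Vert\le e_j/\sqrt{1-\delta^2}\le C\sigma_\theta$ by \eqref{eq:indicator}. Otherwise, for every $j\le k$, \eqref{eq:sigmatheta} gives $\sigma\le\theta^{-1/2}e_j$, and therefore
$$
\Vert g^j\Vert\le\eta(\Vert h^j\Vert+\sigma)+e_j+(\nu+1)(\Vert h^j\Vert+\tau e_j)\le M(\Vert h^j\Vert^2+e_j^2)^{1/2}.
$$
Together with \eqref{eq:descent}, this yields
$$
\Vert h^{j+1}\Vert^2=\Vert h^j\Vert^2-2\omega\langle h^j,g^j\rangle+\omega^2\Vert g^j\Vert^2\le(1-\mu)\Vert h^j\Vert^2-\mu e_j^2,\qquad j\le k.
$$
Hence $\mu e_k^2\le\Vert h^k\Vert^2\le(1-\mu)^k\Vert h^0\Vert^2$. By \eqref{eq:indicator}, we obtain \eqref{eq:thmm} with $q_*=\sqrt{1-\mu}$ and $K=(\mu(1-\delta^2))^{-1/2}$.
\end{proof}

\paragraph{\it Comments}
Every pair $(\delta,\eta)$ with $\delta\eta<1$ satisfies \eqref{eq:condm} for $m$ large enough, and $m=2$ suffices when $\eta\ge\sqrt2$. If the result must belong to $\Sc_X$, one more projection is enough, since every $w\in\Pi^\eta_{\Sc_X}(\widehat u^k)$ satisfies
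$$
\Vert u-w\Vert\le\eta\sigma+(1+\eta)\Vert u-\widehat u^k\Vert.
$$
We have not tried to optimize $K$, $q_*$ or the number of projections per step.

\subsection{Convergence to the solution with a fixed precision}

The weak greedy algorithm of \cite[section 6]{BNZ} is proved to converge under a condition that ties the precision of each correction to the error reduction it achieves, and no rate is given there. For exact projections, Theorem \ref{thm:m} provides convergent approximations for any fixed $\delta<1$. They are recomputed for each $m$ rather than built by successive corrections. For $f\in\mathrm{span}(\Sc_X)$, let $|f|_1$ be the infimum of $\sum_i\Vert w_i\Vert$ over the finite decompositions $f=\sum_iw_i$ with $w_i$ in the cone $\Sc_X$. The estimate below has the form known for greedy algorithms with exact residuals \cite{BCDD}.

\begin{crllr}\label{cor:fixed}
Let $\Sc_X$ be a cone, $\eta=1$ and $0<\delta<1$, and assume \eqref{eq:Lambda} on $\mathrm{span}(\Sc_X)$. For every $m\ge\frac{1+\delta^2}{1-\delta^2}$, one can compute a sum $u_m$ of $m$ elements of $\Sc_X$ such that
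$$
\Vert u-u_m\Vert\le\frac{2}{\sqrt{1-\delta^2}}\ \inf_{f\in\mathrm{span}(\Sc_X)}\Big(\Vert u-f\Vert+\frac{|f|_1}{\sqrt m}\Big),
$$
with a number of residuals and projections bounded in terms of $m$ and $\delta$. If $\mathrm{span}(\Sc_X)$ is dense in $X$, then $u_m\to u$.
\end{crllr}

\begin{proof}
We have $m\ge2$. For $\theta=1/m$, we find $(1-\delta^2)\Gamma(\theta)=1-\frac{m}{m-1}\delta^2\ge\frac{1-\delta^2}{2}$. So Theorem \ref{thm:m} applies with $C=2/\sqrt{1-\delta^2}$. We take $x^0=0$ and $u_m=\widehat u^k$, where $k$ is the first index with $Kq_*^k\le m^{-1/2}$.

Let $f=\sum_iw_i$ with $w_i\in\Sc_X\setminus\{0\}$, and let $L=\sum_i\Vert w_i\Vert$. The measure with mass $\Vert w_i\Vert/L$ at $Lw_i/\Vert w_i\Vert$ has mean $f$ and variance at most $L^2$ (for the empty sum, take the Dirac measure at $0$). Thus $\sigma_{1/m}\le\Vert u-f\Vert+L/\sqrt m$. The same bound holds for $\Vert u\Vert/\sqrt m$ because $\Vert f\Vert\le L$. The estimate now follows from \eqref{eq:thmm}. It implies $\limsup_m\Vert u-u_m\Vert\le C\Vert u-f\Vert$ for every $f\in\mathrm{span}(\Sc_X)$, which proves the last assertion.
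\end{proof}

\section{Optimality}\label{sec:optimality}

\subsection{Black-box algorithms}

An \emph{$(m,N)$-algorithm} is a deterministic procedure that knows $X$, $\delta$ and $\eta$, but neither $u$ nor $\Sc_X$. It makes at most $N$ adaptively chosen calls of the following types.
\begin{itemize}
\item[(P)] For any $x\in X$, it receives an element of $\Pi^\eta_{\Sc_X}(x)$.
\item[(R)] For any linear combination $v$ of at most $m$ earlier answers to (P), including $v=0$, it receives a point $z$ satisfying \eqref{eq:disc}.
\item[(L)] For any $\varphi\in X$, it receives the number $\langle u,\varphi\rangle$.
\end{itemize}
Its output is a linear combination of at most $m$ answers to (P). Memory and all other computations are unrestricted.

By Lemma \ref{lem:z}, every answer to (R) corresponds to an approximate residual satisfying \eqref{eq:Lambda}. Calls (L) include the evaluations $\langle b,y\rangle_{Y',Y}=\langle u,R_X^{-1}A^*y\rangle$. For a cone $\Sc_X$, finitely many steps of Algorithm \ref{alg:safeguard} with $u^0=0$ form a $(1,N)$-algorithm, and finitely many steps of \eqref{eq:algom} with $x^0=0$ form an $(m,N)$-algorithm. Since $\sigma\le\Vert u\Vert$, estimates \eqref{eq:best} and \eqref{eq:thmm} give outputs $v_N$ with
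\begin{equation}
\Vert u-v_N\Vert\le C\sigma+\varepsilon_N\Vert u\Vert,\qquad\varepsilon_N\to0, \label{eq:uniform}
\end{equation}
where $\varepsilon_N$ does not depend on $X$, $\Sc_X$ or $u$. Here $C=C_1$ in the first case, and $C$ is any number larger than $C_m$ in the second.

The next two proofs use a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}: we answer the calls first, and define $u$ and $\Sc_X$ afterwards. A unit vector is called \emph{new} if it is orthogonal to all vectors introduced so far and to the arguments of all calls made so far, including the current one. New vectors exist whenever they are needed if $\dim X\ge2N+3$. The subsets that we construct are finite unions of lines through the origin. They are thus weakly closed cones, as in \cite{BNZ}.

\subsection{Optimality of the condition and of the constant}

The following theorem excludes \eqref{eq:uniform} for $C<C_m$. In particular, it excludes every finite constant when \eqref{eq:condm} fails.

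\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\eta\ge1$, $0<\delta<1$ and $0\le C<C_m$. There exists $c_0>0$ with the following property. For every $N$, every $X$ with $\dim X\ge2N+3$ and every $(m,N)$-algorithm, there exist a finite union $\Sc_X$ of lines through the origin, an element $u\neq0$ and admissible answers to the calls, for which the output $v$ satisfies
$$
\Vert u-v\Vert\ge C\sigma+c_0\Vert u\Vert.
$$
\end{theorem}

\begin{proof}
Under \eqref{eq:condm}, $\Gamma_*$ is at most the right-hand side of \eqref{eq:slope}. So $C_m\to\infty$ when $\delta$ increases to the critical value in \eqref{eq:condm}. Since an answer that is admissible for some $\delta$ is admissible for any larger one, it suffices to treat the case where \eqref{eq:condm} holds.

\emph{Step 1: parameters.} Let $\theta$ maximize $\Gamma$, which is the minimum of the two smooth functions $\gamma_i-\tau^2\nu$. If only one of them attains this minimum at $\theta$, its derivative vanishes. If both do, their derivatives cannot be both positive or both negative. In all cases there is $\mu\in[0,1]$ such that, at $\theta$,
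\begin{equation}
\mu\gamma_1+(1-\mu)\gamma_2=\gamma,\qquad
\mu\frac{\eta^2-1}{(\eta^2-1+\theta)^2}+(1-\mu)\frac{m}{\eta^2}=\frac{\tau^2}{(1-\theta)^2}. \label{eq:kkt}
\end{equation}
We set
$$
\ell=\sqrt\mu,\quad\beta=\sqrt{m(1-\mu)},\quad\alpha=\gamma_1\ell,\quad
c_1=\frac{\ell\sqrt{\eta^2-1}}{\eta^2-1+\theta},\quad c_2=\frac\beta\eta,\quad c=\sqrt{c_1^2+c_2^2}.
$$
Then $\ell^2+\beta^2/m=1$ and $\ell-\alpha=\sqrt{\eta^2-1}\,c_1$. The second identity in \eqref{eq:kkt} gives $c=\tau/(1-\theta)$. Moreover, $\alpha^2+\theta c_1^2=\mu\gamma_1$ and $\theta c_2^2=(1-\mu)\gamma_2$, so that $\alpha^2+\theta c^2=\gamma$. Therefore
\begin{equation}
\alpha^2+(c-\tau)^2=\alpha^2+\theta^2c^2=\gamma-\theta(1-\theta)c^2=\Gamma_*. \label{eq:match}
\end{equation}

\emph{Step 2: the answers.} Fix orthonormal vectors $\phi_0,\phi_1$ and a number $B>0$, and let $D=B/\sqrt{1+B^2}$. At the $j$-th call (P), with argument $x$, we choose a new vector $f_j$, set
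$$
s_j=B\phi_0+\ell\phi_1+\beta f_j,
$$
and return a best approximation of $x$ in $\bigcup_{i\le j}\xR s_i$, ties being resolved by the smallest index. To each call (R) we answer $z=B\phi_0$, and to each call (L) we answer $\langle z,\varphi\rangle$. When the algorithm has ended, we choose a new vector $h$ and set
$$
u=B\phi_0+\tau Dh,\qquad w=B\phi_0+\alpha\phi_1+ch,\qquad\Sc_X=\xR w\cup\bigcup_j\xR s_j.
$$

\emph{Step 3: admissibility.} The answers to (L) are correct by the choice of $h$. Let $x$ be the argument of the $j$-th call (P). It is orthogonal to $h$ and to $f_i$ for $i\ge j$, so all the lines $\xR s_i$ with $i\ge j$ are at the same distance from $x$. For $\lambda\in\xR$ and $\xi=x-\lambda(B\phi_0+\alpha\phi_1)$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Vert x-\lambda s_j\Vert^2
&\le\big(\Vert\xi\Vert+\sqrt{\eta^2-1}\,|\lambda|c_1\big)^2+\eta^2\lambda^2c_2^2\\
&\le\eta^2(\Vert\xi\Vert^2+\lambda^2c^2)=\eta^2\Vert x-\lambda w\Vert^2.
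\end{align*}
Hence the answer belongs to $\Pi^\eta_{\Sc_X}(x)$.

An argument of (R), as well as the output, has the form $v=\sum_i\lambda_is_i$ with at most $m$ nonzero coefficients. With $\lambda=\sum_i\lambda_i$, we have $\sum_i\lambda_i^2\ge\lambda^2/m$, and so
$$
\Vert v-z\Vert^2=B^2(1-\lambda)^2+\ell^2\lambda^2+\beta^2\sum_i\lambda_i^2\ge B^2(1-\lambda)^2+\lambda^2\ge D^2.
$$
Since $u-z=\tau Dh$ is orthogonal to $v-z$, property \eqref{eq:disc} holds.

\emph{Step 4: conclusion.} The output satisfies $\Vert u-v\Vert^2\ge(1+\tau^2)D^2$, and $\sigma\le\Vert u-w\Vert$. Thus
$$
\Vert u-v\Vert-C\sigma\ge\frac{D}{\sqrt{1-\delta^2}}-C\sqrt{\alpha^2+(c-\tau D)^2}.
$$
By \eqref{eq:Cm} and \eqref{eq:match}, the right-hand side tends to $(C_m-C)\sqrt{\Gamma_*}>0$ as $B\to\infty$. We fix $B$ so that it is positive. Neither this quantity nor $\Vert u\Vert=(B^2+\tau^2D^2)^{1/2}$ depends on $N$, $X$ or the algorithm, which ends the proof.
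\end{proof}

\subsection{Optimality of the convergence factor}

If $\Sc_X$ is a cone, $u\in\Sc_X$ and $u^0=0$, then \eqref{eq:linear} bounds the error after $k$ projections by $2q^k\Vert u\Vert$. The factor $q$ cannot be lowered, even with additional calls (R) and (L).

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:cond1} and let $0<p<q$. There exists $c_0>0$ with the following property. For all $N$ and $k$, every $X$ with $\dim X\ge2N+3$ and every $(1,N)$-algorithm making at most $k$ calls (P), there exist a finite union $\Sc_X$ of lines through the origin, a nonzero $u\in\Sc_X$ and admissible answers, for which the output $v$ satisfies $\Vert u-v\Vert\ge c_0\,p^k\Vert u\Vert$.
\end{theorem}

\begin{proof}
Let $\bar p=\sqrt{1-p^2}$. By \eqref{eq:qid}, $p/\tau<\eta+\bar p$. We can therefore fix $B\ge1/\tau$ such that
\begin{equation}
(\eta+\bar p)\frac{B}{\sqrt{B^2+\eta^2}}\ge\frac p\tau. \label{eq:B}
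\end{equation}
Let $\zeta_0$ be a vector of norm $B$. At the $j$-th call (P), we choose a new vector $f_j$, set
$$
s_j=\zeta_{j-1}+\eta p^{j-1}f_j,\qquad\zeta_j=\zeta_{j-1}-\bar p\,p^{j-1}f_j,
$$
and return a best approximation in $\bigcup_{i\le j}\xR s_i$ as before. A call (L) made after exactly $j$ calls (P) receives $\langle\zeta_j,\varphi\rangle$. A call (R) receives $\zeta_0$ if $v=0$, and $\zeta_i$ if $v\in\xR s_i\setminus\{0\}$. If the algorithm ends after $n\le k$ calls (P), we choose a new vector $h$ and set
$$
u=\zeta_n+p^nh,\qquad\Sc_X=\xR u\cup\bigcup_{j\le n}\xR s_j.
$$
For $0\le j\le n$, the vector $u-\zeta_j$ belongs to $\mathrm{span}\{f_{j+1},\hdots,f_n,h\}$, and its norm is $p^j$ by backward induction. In particular, the answers to (L) are correct.

Let $x$ be the argument of the $j$-th call (P), and let $w$ be either $u$ or some $s_i$ with $i\ge j$. Then $w-\zeta_{j-1}$ is orthogonal to $x$ and to $\zeta_{j-1}$. Its norm is at least $p^{j-1}$, because $\Vert s_i-\zeta_{j-1}\Vert^2=p^{2(j-1)}+(\eta^2-1)p^{2(i-1)}$. So, for all $\lambda\in\xR$,
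$$
\Vert x-\lambda s_j\Vert^2=\Vert x-\lambda\zeta_{j-1}\Vert^2+\lambda^2\eta^2p^{2(j-1)}\le\eta^2\Vert x-\lambda w\Vert^2,
$$
and the answers to (P) are admissible.

For $i\ge1$, the vector $u-\zeta_i$ is orthogonal to $s_i$ and $\zeta_i$. We compute in the plane spanned by $\zeta_{i-1}$ and $f_i$, and use $\Vert\zeta_{i-1}\Vert\ge B$ and \eqref{eq:B}:
$$
\dist(\zeta_i,\xR s_i)=\frac{(\eta+\bar p)\,p^{i-1}\Vert\zeta_{i-1}\Vert}{(\Vert\zeta_{i-1}\Vert^2+\eta^2p^{2(i-1)})^{1/2}}\ge\frac{p^i}{\tau}=\frac{\Vert u-\zeta_i\Vert}{\tau}.
$$
This proves \eqref{eq:disc} for $v\in\xR s_i$ and $z=\zeta_i$. For $v=0$ and $z=\zeta_0$, it follows from $u-\zeta_0\perp\zeta_0$ and $\tau B\ge1$.

By the same orthogonality relations, the output satisfies $\Vert u-v\Vert\ge\Vert u-\zeta_i\Vert\ge p^k$ for some $0\le i\le n$. Since $\Vert u\Vert^2=B^2+1$, we can take $c_0=(B^2+1)^{-1/2}$.
\end{proof}

\subsection{The case of low-rank matrices}

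In the two preceding results, the subset is hidden from the algorithm. For $m=\eta=1$, the lower bound on the constant also holds when $\Sc_X$ is the known set of matrices of rank at most $r$, onto which the SVD projects exactly. The proof uses the rank bound for extreme points due to Barvinok \cite{Barvinok} and Pataki \cite{Pataki}, whose short argument we repeat. The value $1/\sqrt2$ is also the sharp restricted isometry threshold of order $2r$ for recovery by nuclear norm minimization \cite{CZ}, which is a different model.

\begin{theorem}\label{thm:matrices}
Let $0<\delta<1$ and $C\ge0$, with $C<(\sqrt{1-\delta^2}-\delta)^{-1}$ if $\delta<1/\sqrt2$. There exist $c_0>0$ and $r_0$ such that the following holds for all $r\ge r_0$ and $n\ge2r$. Let $X=\xR^{n\times n}$ with the Frobenius norm and $\Sc_X=\Rc_r(X)$. Consider a deterministic algorithm that makes at most $c_0r^2$ calls, of type (L) or of type (R) at arbitrary points of $\Sc_X$, and returns $v\in\Sc_X$. Then there exist $u\ne0$ and admissible answers for which $\Vert u-v\Vert\ge C\sigma+c_0\Vert u\Vert$.
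\end{theorem}

\begin{proof}
Decreasing $\delta$ if necessary, we may assume that $\tau<1$ and $C<(\sqrt{1-\delta^2}-\delta)^{-1}=\sqrt{1+\tau^2}/(1-\tau)$. Choose $\epsilon\in(0,1/3)$ such that
$$
\Delta=\sqrt{1+\tau^2-3\epsilon}-C\sqrt{(1-\tau+2\epsilon)^2+4\epsilon}>0.
$$
We take $c_0=\min\{\epsilon^4/4,\Delta\sqrt{\epsilon/8}\}$ and $r_0=3/\epsilon^2$. The number $N$ of calls then satisfies $N+2\le\epsilon^4r^2/2$. Let $k=\lceil\epsilon r\rceil\le r$ and $\mu=k/(r+k)\le2\epsilon$. Let $E$ be the diagonal matrix whose first $r+k$ diagonal entries are $1$ and whose other entries are $0$. By the Eckart--Young theorem, $\Vert w-E\Vert^2\ge k$ for all $w\in\Sc_X$.

We answer $E$ to each call (R) and $\langle E,\varphi\rangle$ to each call (L). Let $\Phi$ consist of $E$, of the arguments of (L), and of the matrices $w-E$ where $w$ is an argument of (R) or the output. It has at most $N+2$ elements. The set of symmetric matrices $Q$ with $0\preceq Q\preceq E$ and $Q-\mu E\perp\Phi$ is compact and convex, and it contains $\mu E$. Let $Q$ be one of its extreme points, and let $l$ be the number of eigenvalues of $Q$ in $(0,1)$.

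If $l(l+1)/2>N+2$, there is a nonzero symmetric matrix $Z\perp\Phi$ supported on the corresponding invariant subspace. Then $Q\pm tZ$ belong to the set for small $t$, a contradiction. Hence $l\le\epsilon^2r\le\epsilon k$. Since $E\in\Phi$, the trace of $Q$ is $k$. So at least $k-l$ eigenvalues of $Q$ equal $1$, and
$$
(1-3\epsilon)k\le\Vert Q-\mu E\Vert^2=\Vert Q\Vert^2-\mu k\le k.
$$

Set $u=E-\tau(Q-\mu E)$. Then $u-E\perp\Phi$ and $\Vert u-E\Vert\le\tau\sqrt k$, so all answers are admissible. The output satisfies
$$
\Vert u-v\Vert^2=\Vert v-E\Vert^2+\Vert u-E\Vert^2\ge(1+\tau^2-3\epsilon)k.
$$
The symmetric matrix $u$ has $r+k$ eigenvalues in $(0,2]$, of which at least $k-l$ equal $1-\tau+\tau\mu$, and its other eigenvalues vanish. Discarding the $k$ smallest positive ones gives
$$
\sigma^2\le\big((1-\tau+2\epsilon)^2+4\epsilon\big)k.
$$
Finally, $\Vert u\Vert^2\le8r\le8k/\epsilon$. Therefore $\Vert u-v\Vert-C\sigma\ge\Delta\sqrt k\ge c_0\Vert u\Vert$.
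\end{proof}

\section{Conclusion}

Under the assumptions of \cite{BNZ}, a safeguard based on the orthogonality of approximate residuals replaces the condition $\delta(1+\eta)<1$ by $\delta^2(1+\eta^2)<1$, and it lowers both the convergence factor and the asymptotic quasi-optimality constant. When residuals can be approximated at averages of $m$ elements, the condition relaxes to \eqref{eq:condm}. For deterministic black-box algorithms and estimates that are uniform in the subset and the dimension, these conditions and constants are sharp, and so is the convergence factor for $m=1$.

The lower bounds leave room for algorithms that exploit the structure of a particular operator or tensor format. We have not addressed randomized algorithms, the optimal convergence factor for $m\ge2$, or the numerical behavior of the new algorithms. As in \cite{BNZ}, all the upper bounds rely on the precision $\delta$ being actually achieved.

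\begin{thebibliography}{99}

\bibitem{BD}
M.~Bachmayr and W.~Dahmen.
\newblock Adaptive near-optimal rank tensor approximation for high-dimensional operator equations.
\newblock {\em Found. Comput. Math.}, 15:839--898, 2015.

\bibitem{BS}
M.~Bachmayr and R.~Schneider.
\newblock Iterative methods based on soft thresholding of hierarchical tensors.
\newblock {\em Found. Comput. Math.}, 17:1037--1083, 2017.

\bibitem{BCDD}
A.~R. Barron, A.~Cohen, W.~Dahmen, and R.~A. DeVore.
\newblock Approximation and learning by greedy algorithms.
\newblock {\em Ann. Statist.}, 36(1):64--94, 2008.

\bibitem{Barvinok}
A.~I. Barvinok.
\newblock Problems of distance geometry and convex properties of quadratic maps.
\newblock {\em Discrete Comput. Geom.}, 13:189--202, 1995.

\bibitem{BNZ}
M.~Billaud-Friess, A.~Nouy, and O.~Zahm.
\newblock A tensor approximation method based on ideal minimal residual formulations for the solution of high-dimensional problems.
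\newblock {\em ESAIM Math. Model. Numer. Anal.}, 48(6):1777--1806, 2014. Numbering as in arXiv:1304.6126.

\bibitem{Blumensath}
T.~Blumensath.
\newblock Sampling and reconstructing signals from a union of linear subspaces.
\newblock {\em IEEE Trans. Inform. Theory}, 57(7):4660--4671, 2011.

\bibitem{BLS}
S.~Bubeck, Y.~T. Lee, and M.~Singh.
\newblock A geometric alternative to Nesterov's accelerated gradient descent.
\newblock arXiv:1506.08187, 2015.

\bibitem{CZ}
T.~T. Cai and A.~Zhang.
\newblock Sparse representation of a polytope and recovery of sparse signals and low-rank matrices.
\newblock {\em IEEE Trans. Inform. Theory}, 60(1):122--132, 2014.

\bibitem{CDW}
A.~Cohen, W.~Dahmen, and G.~Welper.
\newblock Adaptivity and variational stabilization for convection-diffusion equations.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 46:1247--1273, 2012.

\bibitem{DHSW}
W.~Dahmen, C.~Huang, C.~Schwab, and G.~Welper.
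\newblock Adaptive Petrov--Galerkin methods for first order transport equations.
\newblock {\em SIAM J. Numer. Anal.}, 50(5):2420--2445, 2012.

\bibitem{DDV}
L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle.
\newblock A multilinear singular value decomposition.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 21(4):1253--1278, 2000.

\bibitem{FW}
M.~Frank and P.~Wolfe.
\newblock An algorithm for quadratic programming.
\newblock {\em Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{GD}
M.~Golbabaee and M.~E. Davies.
\newblock Inexact gradient projection and fast data driven compressed sensing.
\newblock arXiv:1706.00092, 2017.

\bibitem{HIS}
C.~Hegde, P.~Indyk, and L.~Schmidt.
\newblock Approximation algorithms for model-based compressive sensing.
\newblock {\em IEEE Trans. Inform. Theory}, 61(9):5129--5147, 2015.

\bibitem{JTK}
P.~Jain, A.~Tewari, and P.~Kar.
\newblock On iterative hard thresholding methods for high-dimensional M-estimation.
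\newblock arXiv:1410.5137, 2014.

\bibitem{JTA}
A.~Joundi, Y.~Traonmilin, and J.-F. Aujol.
\newblock From sparse recovery to plug-and-play priors, understanding trade-offs for stable recovery with generalized projected gradient descent.
\newblock arXiv:2512.07397, 2025.

\bibitem{Kaczmarz}
S.~Kaczmarz.
\newblock Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen.
\newblock {\em Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem{LB}
H.~Liu and R.~Foygel Barber.
\newblock Between hard and soft thresholding: optimal iterative thresholding algorithms.
\newblock arXiv:1804.08841, 2018.

\bibitem{NY}
A.~S. Nemirovski and D.~B. Yudin.
\newblock {\em Problem Complexity and Method Efficiency in Optimization}.
\newblock Wiley, 1983.

\bibitem{Pataki}
G.~Pataki.
\newblock On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues.
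\newblock {\em Math. Oper. Res.}, 23(2):339--358, 1998.

\bibitem{Pisier}
G.~Pisier.
\newblock Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\newblock {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5, \'Ecole Polytechnique, 1981.

\bibitem{TAG}
Y.~Traonmilin, J.-F. Aujol, and A.~Guennec.
\newblock Towards optimal algorithms for the recovery of low-dimensional models with linear rates.
\newblock arXiv:2410.06607, 2024.

\end{thebibliography}
\end{document}
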